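# Markov ε-optimal control of a finite chain with a general long-run payoff

Claude

*Autonomous unpublished manuscript*

**1.** We study a discrete-time controlled Markov process with finitely many states and arbitrary Borel control sets. Each step brings a bounded vector of rewards. The controller maximizes the expectation of an *asymptotic payoff*. This is a Borel function of the trajectory, bounded from above, which depends only on the set of states visited infinitely often and on the sequence of accumulated rewards $S_N$ up to an error $o(N)$. The payoff need not be continuous, monotone or convex, and it may take the value $-\infty$.

For a single reward bounded from above, Feinberg [1] proved that one nonrandomized Markov policy is ε-optimal for both the lower and the upper limit of the expected average reward, and that these limits agree for that policy. Bierth [3] treated the criteria in which the limit is taken along the trajectory; see also [5, Remark 2.2]. For a bounded reward, Feinberg and Park [4] obtained policies that remain nearly optimal from every later instant. Hill [6] proved that Markov policies suffice for shift and permutation invariant payoffs, such as the indicator of visiting a goal infinitely often. Problems with several average rewards were analysed for finite control sets in [7]–[9].

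We prove that nonrandomized Markov policies are ε-optimal for every asymptotic payoff, from all states and all instants simultaneously (§3). The reason is a statement in which no payoff appears: almost every trajectory of any policy can be reproduced, up to $o(N)$ and with probability close to one, by a nonrandomized Markov policy (§4). To our knowledge both results are new.

TABLE. *Existence theorems for a finite state set and bounded rewards*

| Payoff | Finite control sets | Borel control sets |
|---|---|---|
| One average reward | A stationary optimal policy exists [2]. | A nonrandomized Markov ε-optimal policy exists [1], [3], [4]. |
| A function of the set of states visited infinitely often | As on the right. | A nonrandomized Markov ε-optimal policy exists [6]. |
| Constraints on several average rewards | Solved by decomposition and linear programming [7]–[9]. | Sample-path constraints are a special case of the next row. Convergent averages may not suffice (§5). |
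| Any asymptotic payoff | As on the right. | **A nonrandomized Markov ε-optimal policy exists. It can be taken optimal wherever an optimal policy exists (§3).** |

In §5 we show that $o(N)$ cannot be replaced by $O(b_N)$ for any sequence $b_N=o(N)$, and that at this generality the rewards must be bounded on both sides. In §6 we recover the theorem of [1], including its case of a reward unbounded from below.

The passage to compact control sets is taken from [1]. Time-sharing between stationary policies, and the reduction to reaching suitable sets of states, are familiar from the finite case [7], [8]. Hill's theorem is used in Lemma 3. The new difficulty is that, with infinitely many controls, every passage between two recurrent classes may carry a risk that grows with the speed of the passage. It is handled by Lemma 1.

**2.** Let $X=\{1,\dots,s\}$ be the state set. The control sets $A_x$ are nonempty Borel subsets of a Polish space. The transition probabilities $p_x(z|a)$ and the rewards $q_x(a)$ are Borel in $a$.

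Unless otherwise stated, the rewards lie in a compact subset $Q$ of a Banach space. This covers bounded rewards in $\mathbb R^d$. After scaling into $c_0$, it also covers countably many bounded real rewards.

For a trajectory $h=x_0a_1x_1a_2\dots$, let $I(h)$ be the set of states occurring infinitely often, and put
$$S_N(h)=\sum_{t=1}^N q_{x_{t-1}}(a_t).$$
Two trajectories $h,h'$ are *equivalent* if
$$I(h)=I(h'),\qquad \|S_N(h)-S_N(h')\|=o(N).$$
Deleting an initial segment of a trajectory gives an equivalent trajectory.

An *asymptotic payoff* is a Borel function $f$ of the trajectory, with values in $[-\infty,\infty)$, which is bounded from above and constant on equivalence classes. For example, $f$ may depend on $I(h)$, on the lower and upper limits of the coordinates of $S_N/N$, on the set of limit points of $S_N/N$, or on the limiting behaviour of $S_N/N$ along prescribed subsequences. A constraint of this kind that must hold with probability one is imposed by putting $f=-\infty$ where it is violated.

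A policy $\sigma$ chooses controls by Borel stochastic kernels depending on the history. With an initial state $x$ it defines a measure $P_x^\sigma$ and an expectation $E_x^\sigma$. We write $\mathcal F_t$ for the σ-algebra generated by $x_0a_1\dots a_tx_t$, and set
$$V(x)=\sup_\sigma E_x^\sigma f .$$

A *selector* is a map $\varphi$ with $\varphi(x)\in A_x$. A *nonrandomized Markov policy* is a sequence of selectors $\pi=(\varphi_1,\varphi_2,\dots)$, applied by the rule $a_t=\varphi_t(x_{t-1})$. Its shifts are $\pi^k=(\varphi_{k+1},\varphi_{k+2},\dots)$, $k\ge0$. A finite sequence of selectors is called a *plan*. We put $0\cdot(-\infty)=0$.

**3. Theorem 1.** *Let $X$ be finite, let the rewards lie in a compact set, and let $f$ be an asymptotic payoff. For every $\varepsilon>0$ there is a nonrandomized Markov policy $\pi$ such that*
$$E_x^{\pi^k}f\ge V(x)-\varepsilon\qquad (x\in X,\ k\ge0).$$
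*Moreover, $\pi$ can be chosen together with at most $s$ trajectories $h^i$ so that:*

(a) *if $V(x)>-\infty$, then $P_x^{\pi^k}$-almost every trajectory is equivalent to one of the $h^i$;*

(b) *$f(h^i)\ge V(z)-\varepsilon$ for $z\in I(h^i)$.*

Assertion (a) takes the place of the existence of the limit in [1]: the averages follow one of at most $s$ deterministic curves. By Example 1 these curves cannot always be taken convergent.

**Corollary 1.** *Under the same assumptions, there is a nonrandomized Markov policy that is optimal for every initial state for which an optimal policy exists.*

Call a trajectory $h$ *reproducible* if for every $\varepsilon>0$ there is a nonrandomized Markov policy $\pi$ such that, for all $x\in I(h)$ and $k\ge0$,
$$P_x^{\pi^k}\{\text{the trajectory never leaves } I(h)\text{ and is equivalent to }h\}\ge1-\varepsilon. \tag{1}$$
Theorem 1 rests on the following result.

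**Theorem 2.** *Let $X$ be finite and let the rewards lie in a compact set. For every policy and every initial state, almost every trajectory is reproducible.*

REMARK 1. It suffices to prove Theorem 1 for bounded $f$.

Let $X_0=\{x:V(x)>-\infty\}$. We have $E_x^\sigma(f|\mathcal F_t)\le V(x_t)$. Hence a policy with $E_x^\sigma f>-\infty$ almost surely remains in $X_0$ and uses only controls that lead into $X_0$ with probability one. Restricting the process to $X_0$ and to these controls does not change $V$ on $X_0$. So we may assume that $V$ is finite.

Put $L=\min_xV(x)-1$ and apply the bounded case to $f'=\max(f,L)$ with $\varepsilon<1$. The value for $f'$ is at least $V$, so (b) gives $f'(h^i)>L$. Thus $f(h^i)=f'(h^i)$, and by (a) we have $f=f'$ almost surely under every $\pi^k$. All the assertions for $f$ follow.

REMARK 2. It suffices to prove Theorem 2 when the $A_x$ are compact and $p,q$ are continuous in $a$.

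As in [1], consider the process whose control set at $x$ is the closure of $\{(p_x(\cdot|a),q_x(a)):a\in A_x\}$ in $\mathbb R^s\times Q$. The two components of a control give its transition law and its reward. Each original trajectory has an image with the same states and rewards. The image of $P_x^\sigma$ is generated by a policy of the new process, namely by the conditional distributions of the next control given the new history.

Given a nonrandomized Markov policy of the new process, replace each control used at step $t$ by an original control whose transition law and reward are within $\varepsilon2^{-t}$ of it, in $\ell^1$ and in norm respectively. For every shift and initial state, the law of the state sequence changes by at most $\varepsilon$ in total variation. Along a given state sequence, all the sums $S_N$ change by at most $\varepsilon$. Hence a trajectory is reproducible whenever its image is.

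We first derive Theorem 1 and Corollary 1 from Theorem 2.

PROOF OF THEOREM 1. By Remark 1 and an affine change of $f$, assume $1\le f\le2$ and $\varepsilon<1$.

Choose reproducible trajectories $h^1,h^2,\dots$ successively, writing $C_i=I(h^i)$. Among the reproducible $h$ for which $I(h)$ is disjoint from $C_1\cup\dots\cup C_{i-1}$, take as $h^i$ one whose payoff is within $\varepsilon$ of the supremum. The procedure ends after at most $s$ steps. For every reproducible $h$, the set $I(h)$ meets some $C_i$, and for the least such $i$
$$f(h)\le f(h^i)+\varepsilon. \tag{2}$$

Put $u=f(h^i)$ on $C_i$ and $u=0$ outside $\bigcup C_i$. For $0<\beta<1$ let $U_\beta$ be the unique solution of
$$U_\beta(x)=\max\Big\{u(x),\ \beta\sup_{a\in A_x}\sum_zp_x(z|a)U_\beta(z)\Big\}.$$
As $\beta\uparrow1$, these functions increase to a function $U$ with $u\le U\le2$ and $U(x)\ge\sum_zp_x(z|a)U(z)$ for all $x,a$.

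Under any policy, $U(x_t)$ is therefore a bounded supermartingale. Its almost sure limit equals $U(z)$ for every $z\in I(h)$. By Theorem 2 and (2), this limit is at least $f(h)-\varepsilon$. Consequently
$$U\ge V-\varepsilon>0. \tag{3}$$

By (1), any state of $C_i$ can be reached from any other with probability arbitrarily close to one. Optional stopping shows that $U$ is constant on $C_i$. Together with (3), this shows that $D=\{x:U(x)=u(x)\}$ is a union of some of the $C_i$. Retain only the corresponding $h^i$. They satisfy (b) by (3).

Choose $\beta$ so that $U_\beta\ge U-\varepsilon$ everywhere and $U_\beta>u$ outside $D$. On $D$ we have $U_\beta=u$. For $x\notin D$ we have $\sup_a\sum_zp_x(z|a)U_\beta(z)=U_\beta(x)/\beta>U_\beta(x)$. So there are a selector $\varphi$ and $\gamma>0$ such that
$$\sum_zp_x(z|\varphi(x))U_\beta(z)\ge U_\beta(x)+\gamma\qquad(x\notin D).$$
Under $\varphi$, the entrance time $\tau$ into $D$ thus has mean at most $2/\gamma$, and $E_xu(x_\tau)\ge U_\beta(x)$.

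Let $\pi$ use $\varphi$ outside $D$. On each $C_i\subset D$, let it agree with a policy satisfying (1) for $h^i$. The $C_i$ are disjoint, so this defines a nonrandomized Markov policy. Since (1) holds for all shifts,
$$E_x^{\pi^k}f\ge(1-\varepsilon)E_xu(x_\tau)\ge U_\beta(x)-2\varepsilon\ge V(x)-4\varepsilon .$$

Let $B$ be the event that the trajectory is equivalent to a retained $h^i$. We have $P_x^{\pi^k}(B)\ge1-\varepsilon$ for all $x,k$, and so $P_x^{\pi^k}(B|\mathcal F_t)\ge1-\varepsilon$ for all $t$. Lévy's zero–one law gives $P_x^{\pi^k}(B)=1$, which is (a). As $\varepsilon$ is arbitrary, the theorem follows. ∎

PROOF OF COROLLARY 1. We use the argument with thrifty and equalizing policies from [11]. Where $V=-\infty$, every policy is optimal. Let $X_1$ be the set of states at which $V$ is finite and attained.

Since $f$ ignores initial segments, $V(x)\ge\sum_zp_x(z|a)V(z)$ for all $x,a$. If $\sigma$ is optimal for $x\in X_1$, then
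$$V(x)=E_x^\sigma f\le E_x^\sigma V(x_t)\le V(x).$$
Hence $E_x^\sigma(f|\mathcal F_t)=V(x_t)$ almost surely. It follows that, almost surely, the process remains in $X_1$, uses only controls with $p_y(X_1|a)=1$ and $\sum_zp_y(z|a)V(z)=V(y)$, and satisfies $V(x_t)\to f$.

Restrict the process to $X_1$ and to these controls. Put $f'(h)=0$ if $f(h)=V(z)$ for all $z\in I(h)$, and $f'(h)=-\infty$ otherwise. This asymptotic payoff has value $0$ at every state. Theorem 1 gives a nonrandomized Markov policy under which $f'=0$ almost surely. Under it, $V(x_t)$ is a bounded martingale converging to $f$, so the policy is optimal on $X_1$. ∎

**4.** This section proves Theorem 2. By Remark 2 we take the $A_x$ compact and $p,q$ continuous. We also normalize so that $\|q\|\le1$.

For $C\subset X$ and $z\in C$, let $H_T^C(x,z)$ be the least probability, starting from $x$, of failing to reach $z$ within $T$ steps without first leaving $C$. Thus $H_T^C(z,z)=0$, and $H_T^C(x,z)=1$ for $x\notin C$. For $x\in C\setminus\{z\}$,
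$$H_0^C(x,z)=1,\qquad H_{T+1}^C(x,z)=\min_{a\in A_x}\sum_yp_x(y|a)H_T^C(y,z). \tag{4}$$
These numbers do not increase with $T$. Put $\bar H_T^C=\max_{x,z\in C}H_T^C(x,z)$.

Let $h$ be a trajectory, $M$ a positive integer, and $n$ so large that $x_t\in I(h)$ for $t\ge n$. Define
$$\Lambda_M(n)=\sup\ \sum_{i=1}^{r-1}H^{I(h)}_{\lfloor n_i/M\rfloor}(x_{n_i},x_{n_{i+1}}),$$
where the supremum is over all finite sequences $n\le n_1\le\dots\le n_r$. This is the total risk of repeating successive passages of $h$ when each must be completed in a fraction $1/M$ of the time already elapsed.

A *regime* is a pair $R=(E,\varphi)$, where $\varphi$ is a selector and $E$ is a recurrent class of the chain defined by $\varphi$. Let $\mu_R$ be the stationary distribution of this class, placed on the pairs $(x,\varphi(x))$. The *gain* of $R$ is $g(R)=\int q\,d\mu_R$.

A control $a\in A_x$ is *safe for $C$* if $p_x(C|a)=1$.

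Theorem 2 will follow from four lemmas. In the first two, the policy and the initial state are arbitrary.

**Lemma 1.** *Almost surely, $\Lambda_M(n)\to0$ as $n\to\infty$, for every $M$.*

**Lemma 2.** *For almost every $h$ and every $m\ge1$ there is a finite family $G_m$ of regimes, with classes in $I(h)$, having the following property. For all large $b$, with $\Delta=\lfloor b/m\rfloor$, there are distinct $R_1,\dots,R_r\in G_m$ and weights $\lambda_i\ge0$ of sum one such that*
$$\Big\|S_{b+\Delta}(h)-S_b(h)-\Delta\sum_i\lambda_ig(R_i)\Big\|\le\Delta/m, \tag{5}$$
*and $h$ visits the class of each $R_i$ during $[b,b+\Delta)$.*

**Lemma 3.** *Suppose that $\bar H_T^C\to0$ and that every state of $C$ has a safe control. For every $\eta>0$ there is a plan which, from each state of $C$, stays in $C$ and visits all states of $C$ with probability at least $1-\eta$.*

**Lemma 4.** *Suppose that every state of $C$ has a safe control, and let $0<\kappa<1$. Every plan has a modification of the same length with two properties.*

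(i) *Started at any of its steps in any state of $C$, the modification leaves $C$ with probability at most $\kappa$.*

(ii) *If from $x\in C$ the original plan stays in $C$ and realizes a given event with probability at least $1-\eta$, then the modification does so with probability at least $1-2\eta/\kappa$.*

PROOF OF THEOREM 2. Fix a trajectory $h=x_0a_1x_1\dots$ satisfying the conclusions of Lemmas 1 and 2. Put $C=I(h)$ and drop the superscript $C$. We show that $h$ is reproducible.

Every state of $C$ recurs, so $\Lambda_1(n)\to0$ implies $\bar H_T\to0$. Every $x\in C$ has a safe control. Indeed, if there is $z\in C\setminus\{x\}$, then $\min_ap_x(X\setminus C|a)\le H_T(x,z)\to0$. If $C=\{x\}$, Lemma 2 supplies a regime with class $C$.

*Parameters.* For $m\ge2$ put $r_m=|G_m|$ and $M_m=8m^2r_m$. Fix a plan from Lemma 3 with $\eta=2^{-m}$. Call it the $m$th *tour*, and let $d_m$ be its length. Define
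$$\theta_m(T)=\max P_x^\varphi\{y\text{ is not visited within }T\text{ steps}\},$$
$$\chi_m(b)=\max P_x^\varphi\{\|S_\ell-\ell g(R)\|>b/M_m\},$$
with maxima over $R=(E,\varphi)\in G_m$, $x,y\in E$ and $\ell\le b$.

For fixed $m$ both quantities decay exponentially, because only finitely many finite irreducible chains are involved. For $\chi_m$, the Poisson equation writes the centred number of visits to each state as a martingale with bounded increments plus a bounded term, and Azuma's inequality applies.

Choose integers $N_m$, with $N_{m+1}\ge2N_m$, so large that the following hold. For all $b\ge N_m$ we have $x_b\in C$, the conclusion of Lemma 2 applies, and $\lfloor b/m\rfloor\ge m\max(d_m,r_m)$. In addition,
$$\Lambda_{M_m}(N_m)+\bar H_{\lfloor N_m/M_m\rfloor}+r_m\sum_{b\ge N_m}\big[\theta_m(\lfloor2b/M_m\rfloor)+\chi_m(b)\big]\le2^{-m}. \tag{6}$$

*The policy.* Divide time from $N_2$ onward into consecutive blocks. A block beginning at $b\in[N_m,N_{m+1})$ has *level* $m$ and length $\Delta=\lfloor b/m\rfloor$. Every level occurs.

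For each block take the regimes $R_i=(E_i,\psi_i)$ and weights $\lambda_i$ of Lemma 2. Give $R_i$ a *mark* $n_i\in[b,b+\Delta)$ with $x_{n_i}\in E_i$, and number the regimes so that the marks are nondecreasing. Put $T=\lfloor2b/M_m\rfloor$.

The block is filled with stages. The first block of level $m$ begins with the $m$th tour. Then, in every block, two stages are carried out for each $i=1,\dots,r$.

- A *transfer* of length $2T$. This is a plan that maximizes, for all initial states, the probability of staying in $C$ and ending in $E_i$. Backward induction gives such a plan, optimal among all policies.
- A *holding stage* of length $\ell_i$. It uses $\psi_i$ on $E_i$ and safe controls on $C\setminus E_i$.

Since $\Delta\ge b/(2m)$, we have $2rT\le b/(2m^2)\le\Delta/m$. So the tour and the transfers occupy $w\le2\Delta/m$ steps. Choose integers $\ell_i\ge0$ with sum $\Delta-w$ and $|\ell_i-\lambda_i(\Delta-w)|\le1$.

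A tour *succeeds* if it stays in $C$ and visits all of $C$. A transfer succeeds if it stays in $C$ and ends in $E_i$. A holding stage succeeds if it begins in $E_i$ and its total reward is within $b/M_m$ of $\ell_ig(R_i)$.

*Failure probabilities.* We bound the probability that a stage of level $m$ fails, given any history on which the preceding stage succeeded. The bound is $2^{-m}$ for the tour and $\chi_m(b)$ for a holding stage.

A transfer started anywhere in $C$ fails with probability at most $\bar H_T$, because the target class can be held once it is reached. We use this bound for the first transfer of the level.

Every other transfer starts in the class of the preceding regime. Let $n'\le n$ be the marks of the preceding regime and of the target regime. One may follow the preceding regime until $x_{n'}$ is reached, then steer to $x_n$, and then follow the target regime. Since $n'\le2b$, the transfer fails with probability at most
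$$\theta_m(T)+H_T(x_{n'},x_n)\le\theta_m(T)+H_{\lfloor n'/M_m\rfloor}(x_{n'},x_n).$$
The marks of level $m$ form a nondecreasing sequence of times not less than $N_m$. By (6), the bounds for all stages of level $m$ therefore add up to at most $2\cdot2^{-m}$.

Now modify every tour and transfer by Lemma 4 with $\kappa=\varepsilon/4$, where $0<\varepsilon<1$. Let $\pi$ be the resulting nonrandomized Markov policy, defined arbitrarily before time $N_2$ and outside $C$.

Start $\pi$ in any state of $C$ at a time $k$ lying in a block of level $m$. Holding stages never leave $C$. Before the next transfer begins, at most two tours or transfers are performed, wholly or in part. So $C$ is left before that transfer with probability at most $2\kappa$. That transfer fails with probability at most $2\cdot2^{-m}/\kappa$. The bounds for all later stages add up to at most $8\cdot2^{-m}/\kappa$. Hence, outside an event of probability at most
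$$2\kappa+10\cdot2^{-m}/\kappa,$$
the process stays in $C$, and that transfer and all later stages succeed. This bound is at most $\varepsilon$ for all $k\ge k_0$, if $k_0$ is large.

*Equivalence.* On the event just described, the tours ensure that every state of $C$ is visited infinitely often. In each later block of level $j$, inequality (5) shows that the total reward differs from that of $h$ by at most
$$w+\frac{rb}{M_j}+\sum_i|\ell_i-\lambda_i\Delta|+\frac\Delta j\ \le\ 2w+r+\frac{rb}{M_j}+\frac\Delta j\ \le\ \frac{7\Delta}{j}.$$
The levels tend to infinity, the block beginning at $b$ has length $o(b)$, and the rewards are bounded. So the trajectory is equivalent to $h$. Thus $\pi^{k_0}$ satisfies (1). ∎

It remains to prove the lemmas.

PROOF OF LEMMA 1. Fix $M$, $n$, a set $C$ and distinct $x,z\in C$. Put $Y_t=H^C_{\lfloor t/M\rfloor}(x_t,z)$ and
$$e_t=\sum_{y\in C}\big[H^C_{\lfloor t/M\rfloor}(y,z)-H^C_{\lfloor t/M\rfloor+2}(y,z)\big].$$
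The $e_t$ are nonrandom and nonnegative, and telescoping gives $\sum_te_t\le2sM$. Since $\lfloor(t+1)/M\rfloor\le\lfloor t/M\rfloor+1$, equation (4) yields
$$E(Y_{t+1}|\mathcal F_t)\ge H^C_{\lfloor t/M\rfloor+2}(x_t,z)\ge Y_t-e_t\qquad\text{on }\{x_t\in C\setminus\{z\}\}. \tag{7}$$

Let $\zeta$ be the first $t\ge n$ with $x_t\notin C$. Let $\alpha_1$ be the first visit to $x$ in $[n,\zeta)$. Let $\tau_j$ be the smaller of $\zeta$ and the first visit to $z$ after $\alpha_j$, and let $\alpha_{j+1}$ be the first visit to $x$ in $(\tau_j,\zeta)$. Times that do not exist are infinite.

Let $\xi_t$ be the indicator that $t\in\bigcup_j[\alpha_j,\tau_j)$. It is $\mathcal F_t$-measurable, and $\xi_t=1$ implies $x_t\in C\setminus\{z\}$. Every interval that is followed by another one ends at $z$, where $Y=0$. Therefore
$$\sum_{t<N}\xi_t(Y_t-Y_{t+1})=\sum_{j:\,\alpha_j<N}\big(Y_{\alpha_j}-Y_{\min(\tau_j,N)}\big)\ge\sum_{j:\,\alpha_j<N}Y_{\alpha_j}-1 .$$
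Taking expectations, using (7), and letting $N\to\infty$, we get
$$E\sum_{j:\,\alpha_j<\infty}Y_{\alpha_j}\le1+2sM. \tag{8}$$
So, almost surely, the sum in (8) is finite for all $M,n,C,x,z$ at once.

Take such a trajectory. Let $C=I(h)$ and choose $n$ so that $\zeta=\infty$. Consider a sequence $n\le n_1\le\dots\le n_r$ and an index $i$ with $(x_{n_i},x_{n_{i+1}})=(x,z)$. Then $\alpha_j\le n_i<\tau_j\le n_{i+1}$ for some $j$. Different indices $i$ give different $j$, and $H^C_{\lfloor n_i/M\rfloor}(x,z)\le Y_{\alpha_j}$. Terms with $x_{n_i}=x_{n_{i+1}}$ vanish. Summing over the pairs $(x,z)$ gives $\Lambda_M(n)<\infty$.

The function $\Lambda_M$ is nonincreasing. If its limit exceeded some $\delta>0$, we could place arbitrarily many sequences with sum greater than $\delta$ one after another. This would give $\Lambda_M(n)=\infty$. ∎

A finite measure $\mu$ on the pairs $(x,a)$, $a\in A_x$, is called *invariant* if $\mu(\{z\}\times A_z)=\int p_x(z|a)\,d\mu$ for every $z$. The next lemma is classical for finite control sets; see [10].

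**Lemma 5.** *Let $\mu$ be an invariant probability measure concentrated on a Borel set $K_0$. Let $v$ be a $\mu$-integrable Borel function on $K_0$ with values in a finite-dimensional space. Then $\int v\,d\mu$ is a convex combination of finitely many vectors $\int v\,d\mu_R$, with each $\mu_R$ concentrated on $K_0$.*

PROOF. The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Apply this to $(p_x(\cdot|a),v(x,a))$, conditionally on each state $x$ of positive mass. This replaces $\mu$ by an invariant probability measure with finite support in $K_0$ and the same integral of $v$.

At each state $x$ of positive mass, choose $\varphi(x)$ so that $(x,\varphi(x))$ is in the support. By invariance these states form a closed set for $\varphi$, which therefore contains the class of a regime $R$. Subtract the largest multiple of $\mu_R$ that leaves a nonnegative measure. The remainder is invariant and has smaller support, so after finitely many repetitions nothing remains. ∎

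PROOF OF LEMMA 2. By the strong law for bounded martingale differences, almost surely
$$\sum_{t=1}^N\big[\mathbf 1\{x_t=z\}-p_{x_{t-1}}(z|a_t)\big]=o(N)\qquad(z\in X). \tag{9}$$
Fix such an $h$, and fix $m$. Let $K$ be the compact set of pairs $(x,a)$ with $x\in I(h)$. For large $b$, the empirical distribution $\nu_b$ of the pairs $(x_{t-1},a_t)$, $b<t\le b+\Delta$, is concentrated on $K$. By (9), every weak limit point of $\nu_b$ belongs to the compact set $\mathcal I$ of invariant probability measures on $K$.

Let $\mu\in\mathcal I$. Apply Lemma 5 to a Borel function with finitely many values that is uniformly within $1/(4m)$ of $q$. We obtain regimes, all of whose states have positive $\mu$-mass, and a convex combination of their gains within $1/(2m)$ of $\int q\,d\mu$.

Consider the probability measures $\nu$ on $K$ that charge every state charged by $\mu$ and satisfy $\|\int q\,d\nu-\int q\,d\mu\|<1/(2m)$. They form a weakly open neighbourhood of $\mu$, since $q$ is a uniform limit of continuous functions with finite-dimensional range. Finitely many of these neighbourhoods cover $\mathcal I$, and their union contains $\nu_b$ for all large $b$. Let $G_m$ consist of the regimes attached to them. ∎

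PROOF OF LEMMA 3. We use the following case of Hill's theorem [6]. *For a finite state set, arbitrary control sets, a given initial state and a given state $y$, the supremum of the probability of visiting $y$ infinitely often is the same over nonrandomized Markov policies as over all nonrandomized policies.*

Fix $y\in C$ and $\delta>0$. Make the states outside $C$ absorbing, and add an initial state from which the process moves to a uniformly distributed state of $C$. Alternate single safe steps with attempts to reach $y$. Since $\bar H_T^C\to0$, the failure probabilities of the attempts can be given an arbitrarily small sum. So the supremum in Hill's theorem equals one.

Take a nonrandomized Markov policy attaining more than $1-\delta/s$, and delete its first step. From each state of $C$ it visits $y$ infinitely often, and hence never leaves $C$, with probability greater than $1-\delta$. A long enough initial part of it is a plan that stays in $C$ and visits $y$ with probability at least $1-\delta$, from each state of $C$. Concatenate these plans over $y\in C$, with $\delta=\eta/s$. ∎

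PROOF OF LEMMA 4. Let $\rho_t(x)$ be the probability that the original plan, being at $x\in C$ after $t$ steps, subsequently leaves $C$. Construct the modification backwards, and denote its corresponding probabilities by $\rho'_t(x)$.

Let $\tilde\rho_t(x)$ be the probability of leaving $C$ if the original control is used at $(t,x)$ and the modification afterwards. Keep the original control if $\tilde\rho_t(x)\le\kappa$, and use a safe control otherwise. Backward induction gives
$$\rho'_t(x)\le\min\{\kappa,\tilde\rho_t(x)\},\qquad\tilde\rho_t(x)\le\rho_t(x).$$
This proves (i), and shows that a control is changed only where $\rho_t(x)>\kappa$.

Under the hypothesis of (ii), the Markov property shows that the original plan meets such a pair $(t,x)$ before leaving $C$ with probability at most $\eta/\kappa$. Paths that stay in $C$ and avoid these pairs have the same probability under both plans. Since $\eta+\eta/\kappa\le2\eta/\kappa$, assertion (ii) follows. ∎

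**5.** Three examples mark the limits of Theorem 1. In each of them the payoff is the indicator of an event $F$.

EXAMPLE 1. *With two rewards and compact control sets, the value may be $1$ although every policy with almost surely convergent averages earns $0$.* In particular, stationary policies do not suffice here, in contrast with the compact case of [1].

Split the positive integers into consecutive intervals $J_1,J_2,\dots$ with $|J_j|=2^{j^2}$. For $i=1,2$ and $k\in J_j$, put $\gamma_i(k)=2^{-j^2}$ if $j\equiv i\pmod 2$, and $\gamma_i(k)=2^{-(j+1)^2}$ otherwise. Both sequences are nonincreasing, and
$$\sum_k\gamma_1(k)=\sum_k\gamma_2(k)=\infty,\qquad\sum_k\min_i\gamma_i(k)<\infty .$$

The states are $0,1,2$ and an absorbing state $\dagger$. Their rewards are $(-1,9)$, $(9,-1)$, $(10,-1)$ and $(-1,-1)$. One may stay in any state, and one may return from $1$ or $2$ to $0$. In state $0$ there are also controls $(i,k)$, $k\ge1$. Such a control leads to $i$ with probability $2^{-k}$, to $\dagger$ with probability $2^{-k}\gamma_i(k)$, and otherwise to $0$. As $k\to\infty$ these controls converge to staying, so the control sets are compact. Let $F$ be the event that both coordinates of $S_N/N$ have nonnegative lower limit.

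Wait at $0$ until time $2^{k_0}$. In each interval $[2^k,2^{k+1})$, $k\ge k_0$, return to $0$ and stay there during the first quarter. During the second quarter use $(i,\lceil k/2\rceil)$ while at $0$, with $i$ minimizing $\gamma_i(\lceil k/2\rceil)$. At all other times stay. The passage to $i$ fails with probability at most
$$\min_i\gamma_i(\lceil k/2\rceil)+\exp\big(-2^{k-2-\lceil k/2\rceil}\big),$$
which is summable in $k$. If no passage fails, all limit points of the frequency of state $0$ lie in $[1/8,3/4]$, and $F$ occurs. Letting $k_0\to\infty$ gives $V(0)=1$.

Next, if $0,i\in C$ and $\dagger\notin C$, then
$$H^C_{2^k}(0,i)\ge\gamma_i(k+1)/4. \tag{10}$$
Indeed, within $2^k$ steps the controls $(i,j)$ with $j\ge k+2$ lead to $i$ with total probability at most $1/4$. If $i$ is reached with probability at least $1/2$, the controls with $j\le k+1$ contribute at least $1/4$. They then cause absorption with probability at least $\gamma_i(k+1)/4$.

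Suppose that $F$ occurs and $S_N/N$ converges. Then $\dagger$ is never reached. The other three rewards are affinely independent, so the state frequencies converge. The limits are positive for $0$ and for some $i\in\{1,2\}$. Hence, for all large $k$, the trajectory passes from $0$ to $i$ within $[2^{k-1},2^k)$. By (10), $\Lambda_1(n)=\infty$ for all large $n$. By Lemma 1 this has probability zero under every policy.

EXAMPLE 2. *Let $1\le b_N=o(N)$. There are a process with three states and two bounded rewards, and an event $F$ unaffected by changes of $S_N$ of order $O(b_N)$, for which the value is $1$ and every randomized Markov policy earns $0$.*

For $j\ge2$ put $m_j=(j!)^3$ and $\gamma_j=1/(j^2m_j)$. Given even integers $w_j$, put
$$t_j=m_jw_j,\qquad B_j=\max_{N\le3t_j}b_N,\qquad\rho_j=\frac1{jm_jB_j}.$$
For fixed $j$, we have $\rho_jw_j\to\infty$ as $w_j\to\infty$. We can therefore choose the $w_j$ so that $t_{j+1}\ge3t_j$, $B_j/w_j\to0$, and $\sum_jm_j\exp(-\rho_j\lfloor w_j/j\rfloor)<\infty$.

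The states are $0$, $1$ and an absorbing state $\dagger$ with zero reward. In state $x\in\{0,1\}$ one chooses a bit $c$ and receives the reward $(x,c)$. One also chooses either to stay or to use an index $j\ge2$. Index $j$ causes a *switch* to $1-x$ with probability $\rho_j$, absorption with probability $\rho_j\gamma_j$, and no move otherwise.

Divide each of $[t_j,2t_j)$ and $[2t_j,3t_j)$ into $m_j$ windows of length $w_j$. Let $u_{ji}$ be the total first reward in the $i$th window of the first interval. Let $v_{ji}$ be the total second reward in the $i$th window of the second interval. Let $F$ be the event that, as $j\to\infty$,
$$\max_i|u_{ji}/w_j-1/2|\to0,\qquad\max_i|u_{ji}-v_{ji}|=O(B_j).$$
It has the required invariance.

For $j\ge j_0$, use index $j$ to move to $0$ during the first half, and to $1$ during the second half, of each window of $[t_j,2t_j)$. Then choose the bits so that $v_{ji}=u_{ji}$. The probability of absorption, or of an attempt lasting more than $w_j/j$ steps, is at most
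$$\sum_{j\ge j_0}2m_j\big(\gamma_j+\exp(-\rho_j\lfloor w_j/j\rfloor)\big).$$
Hence $V(0)=1$.

Now fix a randomized Markov policy and an integer $L$. Let $F_j$ be the event that $x_{2t_j}\ne\dagger$ and that $0<u_{ji}<w_j$ and $|u_{ji}-v_{ji}|\le LB_j$ for all $i$. On $F$, for some $L$ all but finitely many $F_j$ occur. So it suffices to show that $P(F_j)\to0$.

Given $x_{2t_j}$, the vectors $(u_{ji})_i$ and $(v_{ji})_i$ are independent. Hence $P(F_j)$ is at most twice the supremum, over nonrandom numbers $v_{ji}$, of the probability of the same event. Fix such numbers.

Call an instant of the $i$th window of $[t_j,2t_j)$ *critical* in either of two cases:

- the state is $1$, and the number of visits to $1$ so far in the window, including the present one, is within $LB_j$ of $v_{ji}$;
- the state is $0$, and the corresponding number of visits to $0$ is within $LB_j$ of $w_j-v_{ji}$.

Whether an instant is critical is determined by the history, and each window has at most $4LB_j+2$ critical instants. On our event each window contains a switch, and its last switch is made from a critical instant.

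The probability that an index at least $j$ produces a switch from a critical instant is at most $\rho_jm_j(4LB_j+2)\le(4L+2)/j$. If this does not happen, at least $m_j$ switches are produced by indices less than $j$. Let $n_t$ count the switches of the latter kind up to time $t$. Then $(1+\gamma_{j-1})^{n_t}\mathbf 1\{x_t\ne\dagger\}$ is a supermartingale, so this alternative has probability at most $(1+\gamma_{j-1})^{-m_j}$. Since $m_j\gamma_{j-1}\to\infty$, both bounds tend to zero.

EXAMPLE 3. *Theorem 1 fails for a real reward that is bounded only from above.*

Let the states be $0$ and $1$, and let every transition be a fair coin toss. The reward at $0$ is zero, and at $1$ the controller may incur any nonnegative loss. Let $F$ be the event that, among the steps $2^k<t\le2^{k+1}$, the largest loss is $2^k+o(2^k)$ and the second largest is $o(2^k)$. This event is a union of equivalence classes. It has probability one if the loss $2^k$ is incurred at the first opportunity in each interval and no other loss is incurred.

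Under a randomized Markov policy the losses at different steps are independent, and each is positive with probability at most $1/2$. The probability that an odd number of losses in the $k$th interval exceed $2^{k-1}$ is therefore at most $1/2$. The intervals are independent, so $P(F)=0$.

**6.** We finally return to the setting of [1], where the reward is a scalar bounded from above and may equal $-\infty$. Put
$$\bar V(x)=\sup_\sigma E_x^\sigma\limsup_N S_N/N .$$
The following theorem is close to the results of [3], [4]. We include it to show how the whole of the main theorem of [1] is obtained from Theorem 1.

**Theorem 3.** *Let $X$ be finite and let the reward be a scalar bounded from above. For every $\varepsilon>0$ there is a nonrandomized Markov policy $\pi$ with the following property. If $\bar V(x)>-\infty$ and $k\ge0$, then under $P_x^{\pi^k}$ the rewards are uniformly bounded, $S_N/N$ converges almost surely, and the mean of its limit is at least $\bar V(x)-\varepsilon$.*

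By Fatou's lemma, $\limsup_NE_x^\sigma S_N/N\le\bar V(x)$ for every $\sigma$. So Theorem 3 and bounded convergence give Theorem 1 of [1].

PROOF. Let $X_0$ be the largest set of states each of which has a control with finite reward that is safe for $X_0$. A policy whose rewards are almost surely finite visits only $X_0$ and uses only such controls. We may therefore assume that $q$ is finite, as in [1, Remark 1].

For large $n$, let $Z_n$ be the process restricted to the controls with $q\ge-n$. Let $f$ be the limit of $S_N/N$ where it exists, and $-\infty$ elsewhere. Let $V_n$ be the value of $f$ in $Z_n$. Stationary policies show that $V_n$ is finite. The $V_n$ increase to a finite function $V_\infty$, which satisfies $V_\infty(x)\ge\sum_zp_x(z|a)V_\infty(z)$ for all $x,a$. By Theorem 1 applied to $Z_n$ with $n$ large, it suffices to prove that $\bar V\le V_\infty$.

Compactify as in Remark 2, with rewards in $[-\infty,\sup q]$. Let $R=(E,\varphi)$ be a regime of the compactified process whose rewards on $E$ are finite. Outside $E$ we may take $\varphi$ to consist of original controls. Approximate the stationary policy $\varphi$ as in Remark 2, with errors $\delta2^{-t}$, $\delta<1$. All these approximations are policies of one $Z_n$. For the $k$th shift, the error in total variation is at most $\delta2^{-k}$, so the averages converge almost surely. From a state of $E$, their limit is $g(R)$ with probability at least $1-\delta$. Hence
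$$V_\infty\ge g(R)\quad\text{on }E. \tag{11}$$

Let $h$ satisfy (9), and suppose that $L(h)=\limsup_NS_N(h)/N>-\infty$. Take a weak limit $\mu$ of the empirical state–control distributions along a subsequence realizing this upper limit. It is invariant and charges only states of $I(h)$. Upper semicontinuity gives $\int q\,d\mu\ge L(h)$, so $q$ is $\mu$-integrable. Lemma 5 now supplies a regime with class in $I(h)$, finite rewards on that class, and gain at least $L(h)$.

Under any policy, $V_\infty(x_t)$ is a bounded supermartingale. By (11), its limit is almost surely at least $L(h)$. Taking expectations gives $\bar V\le V_\infty$. ∎

## References

[1] E. A. Feinberg, *An ε-optimal control of a finite Markov chain with an average reward criterion*, Theory Probab. Appl. 25 (1980), 70–81.

[2] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist. 33 (1962), 719–726.

[3] K.-J. Bierth, *An expected average reward criterion*, Stochastic Process. Appl. 26 (1987), 123–140.

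[4] E. A. Feinberg and H. Park, *Finite state Markov decision models with average reward criteria*, Stochastic Process. Appl. 49 (1994), 159–177.

[5] H. Yu, *Average-cost optimality results for Borel-space Markov decision processes with universally measurable policies*, arXiv:2104.00181.

[6] T. P. Hill, *On the existence of good Markov strategies*, Trans. Amer. Math. Soc. 247 (1979), 157–176.

[7] K. W. Ross and R. Varadarajan, *Multichain Markov decision processes with a sample path constraint: a decomposition approach*, Math. Oper. Res. 16 (1991), 195–207.

[8] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, *Markov decision processes with multiple long-run average objectives*, arXiv:1104.3489.

[9] K. Chatterjee, Z. Křetínská and J. Křetínský, *Unifying two views on multiple mean-payoff objectives in Markov decision processes*, arXiv:1502.00611.

[10] C. Derman, *Finite State Markovian Decision Processes*, Academic Press, New York, 1970.

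[11] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, New York, 1965.
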